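# Sparse and Low-Rank Stochastic Matrix Optimization in Nearly Optimal Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Matrices that are both sparse and low-rank are commonly estimated by combining a semidefinite or nuclear-norm constraint with a nonsmooth entrywise penalty. Methods based on low-rank SVDs make each iteration cheap. On $n\times n$ matrices, however, their guarantees require order $n^2$ iterations and order $n^2$ samples, however sparse the solution is.

We remove this dependence on the dimension. For a stochastic, nonsmooth, $\alpha$-strongly convex objective whose minimizer has $s$ nonzero entries, our algorithm uses, to leading order, $\tilde O(\sigma^2s/(\alpha\varepsilon))$ samples and $\tilde O(L^2s/(\alpha\varepsilon))$ iterations. Here $\sigma$ and $L$ bound individual entries of the noise and of the subgradients. In high dimension an iteration takes $\tilde O(n^2)$ time. We also prove that every algorithm needs $\Omega(n^2\sigma^2s/(\alpha\varepsilon))$ time, so the leading term is optimal up to logarithmic factors when $L=O(\sigma)$.

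The main tool is a *weak projection* onto the positive semidefinite cone in the entrywise $\ell_1$ norm. We compute it within a factor $O(\log n)$ and normalized additive error $\delta$ using $\tilde O(\delta^{-1/2})$ matrix-vector products. This is the cost of a single run of the Lanczos method, and the exponent is optimal.

## 1 Introduction

A basic convex program for estimating a sparse and low-rank matrix from noisy observations $M$ is

$$\min_{X\succeq0,\ \operatorname{Tr}X\le\tau}\ \tfrac12\|X-\mathbb E[M]\|_F^2+\lambda\|X\|_1, \tag{1}$$

where $X$ is $n\times n$ and $\|X\|_1=\sum_{ij}|X_{ij}|$; see [19]. Garber and Kaplan [8] asked how to solve such problems at large scale. They combined variance reduction with a weak proximal oracle, implemented by a low-rank SVD. The number of SVDs they need is the condition number of a smoothed objective, times $\log(1/\varepsilon)$.

For Problem (1) this condition number has order $\lambda^2n^2/\varepsilon$, because the Euclidean Lipschitz constant of the penalty is $\lambda n$. The running time therefore grows like $n^4$. Their sample bound involves the Frobenius variance of the noise, which also has order $n^2$.

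Other approaches meet the same constant. Conditional gradient sliding [16] inherits it through smoothing. Accelerated projected gradient reduces the number of iterations to order $n$, but each is a full eigendecomposition. The smoothing method of [5] for a linear loss also takes order $n^4$ time. Low-rank extragradient methods [9] need a warm start and strict complementarity, and their dual domain has diameter of order $\lambda n$. Garber [7] recently showed that, for general weak proximal methods, the quadratic dependence on the Euclidean Lipschitz constant is unavoidable. Fast algorithms have been found for sparse PCA [10, 15], but they do not address general convex objectives.

Without a semidefinite constraint, mirror descent in the $\ell_1$ geometry depends on the dimension only logarithmically [1, 12]. This suggests the following question.

*Can sparse and low-rank matrix problems be solved with the same number of samples, the same number of iterations and the same time per iteration as sparse problems with no spectral constraint?*

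We show that in high dimension they can, up to logarithmic factors. We work with the model

$$\min_{X\succeq0}\ f(X):=G(X)+R(X), \tag{2}$$

where $G$ and $R$ are convex on the space $\mathbb S^n$ of symmetric matrices. Section 4 reduces trace and nuclear-norm constraints to this form. Write $\|X\|_\infty=\max_{ij}|X_{ij}|$.

**Assumption 1.**

- There is a minimizer $X^*$ with $\|X^*\|_1\le K$ and $\|\nabla G(X^*)\|_\infty\le L$.
- $G=\mathbb E[g]$ is given by a sampling oracle, and every $g$ satisfies $\|\nabla g(X)-\nabla g(Y)\|_\infty\le\beta\|X-Y\|_1$. For $\|X\|_1\le2K$, each entry of $\nabla g(X)-\nabla G(X)$ is centered and $\sigma$-sub-Gaussian.
- At every $X$ we can obtain a possibly random $S\in\mathbb S^n$ with $\mathbb E[S]\in\partial R(X)$ and $\|S\|_\infty\le L$.

For the faster rate we add a condition that holds whenever $f$ is $\alpha$-strongly convex and its minimizer is sparse.

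**Assumption 2.** $X^*$ has at most $s$ nonzero entries, and $f(X)-f(X^*)\ge\frac\alpha2\|X-X^*\|_F^2$ for all $X\succeq0$. Increasing $\beta$ if necessary, $\alpha\le\beta$.

The algorithm is given these constants. It needs no rank bound, eigengap, warm start or smoothing scheme.

| Method | Samples | Iterations | Main operation | Time as a function of $n$ |
|---|---|---|---|---|
| Smoothing and sliding [16] | $\sigma^2n^2/\varepsilon$ | $\lambda^2n^2\tau^2/\varepsilon^2$ | rank-one SVD | $n^4$ |
| Garber and Kaplan [8] | $\sigma^2n^2/\varepsilon$ | $\lambda^2n^2/\varepsilon$ | SVD of rank $\operatorname{rank}(X^*)$ | $n^4$ |
| Theorem 3 | $\sigma^2s/\varepsilon$ | $L^2s/\varepsilon+s^2$ | weak projection | $n^2$ |

*Table 1. Bounds for Problem (1), without logarithmic factors. One may always take $L=\lambda+\tau+\sqrt s\,\|\mathbb EM\|_\infty$.*

Our outer loop uses known ideas: exponentiated gradient updates [14], restarts on shrinking $\ell_1$ balls [1, 12], penalizing the distance to the feasible set [4], and the variance-reduced estimator of [11] as used in [8].

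The new ingredient is the weak projection. The $\ell_1$ distance to the semidefinite cone is the value of a semidefinite program with diagonal constraints. Such programs have nearly linear-time solvers [2, 17], the faster of which uses $\tilde O(\delta^{-7/2})$ matrix-vector products for additive error $\delta$. The outer loop also tolerates a logarithmic multiplicative error, and we show that this freedom reduces the cost to $\tilde O(\delta^{-1/2})$.

Our results are complexity bounds. The constants and logarithmic factors are large, and we make no claim about practical performance.

### 1.1 Organization and notation

Section 2 presents the algorithm and the results, Section 3 proves them, and Section 4 gives applications.

We assume $n\ge3$. For $y\in\mathbb R^n$, $[y]$ is the diagonal matrix with diagonal $y$. Inequalities between vectors are entrywise. The $i$th row of $V$ is $V_i$, and $\|V\|_H^2=\operatorname{Tr}(V^\top HV)$. We count operations on real numbers and charge $O(n^2)$ for a gradient or subgradient. Put

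$$\kappa=1+(LK+\beta K^2)/\varepsilon .$$

The notation $\tilde O$ hides polylogarithmic factors in $n$, $\kappa$, $1/\delta$ and $1/\zeta$, where $\zeta$ is the failure probability.

## 2 Algorithm and Results

### 2.1 Weak projections in the entrywise norm

**Definition 1.** A *$(\Gamma,\theta)$-weak projection* of $Z\in\mathbb S^n$ consists of a vector $d\ge0$ and a matrix $V$ with rows of Euclidean norm at most 1, such that

$$Z+[d]\succeq0,\qquad \|d\|_1\le-\Gamma\langle Z,VV^\top\rangle+\theta .$$

Since $VV^\top\succeq0$ and $\|VV^\top\|_\infty\le1$, every $X\succeq0$ satisfies

$$\|d\|_1\le\Gamma\langle VV^\top,X-Z\rangle+\theta\le\Gamma\|X-Z\|_1+\theta. \tag{3}$$

Thus $Z+[d]$ is an approximately nearest point of the cone, and $VV^\top$ certifies this.

An extreme eigenvector provides neither object. Suppose $Z$ is block diagonal with $2\times2$ blocks. If all blocks are indefinite, the eigenvector may detect only one of them. If only one is indefinite, adding a multiple of the identity overpays by a factor of order $n$.

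Algorithm 1 runs mirror descent on an $\ell_1$ ball without enforcing the semidefinite constraint. The certificates push its iterates toward the cone, and the diagonal corrections make its output feasible. The factor $\Gamma=O(\log n)$ comes from Theorem 1, and $c$ is a large absolute constant.

> **Algorithm 1 (one epoch).** Input: center $Z_0$, radius $\rho\le K$, accuracy $\varepsilon$.
>
> Set $\ell=\ln(2n^2/\zeta)$, $\ \Lambda=2L+(2\Gamma+3)\beta\rho+\varepsilon/\rho$, $\ A=2\Gamma\Lambda$, and
> $$T=\lceil c\,\ell A^2\rho^2/\varepsilon^2\rceil,\qquad \eta=\sqrt{\ell/(A^2T)},\qquad \pi=(\beta\rho+\varepsilon/\rho)^2/A^2 .$$
> Let $\tilde\nabla$ be the average of $1+\lceil128\sigma^2\rho^2\ell/\varepsilon^2\rceil$ sampled gradients at $Z_0$. Let $\Theta_1=0$.
>
> For $t=1,\dots,T$:
>
> 1. Set $Z_t=Z_0+\rho\sinh(\Theta_t)/\sum_{ij}\cosh(\Theta_{t,ij})$, with $\sinh$ applied entrywise.
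> 2. Compute a $(\Gamma,\varepsilon/(4\Lambda))$-weak projection $(d_t,V_t)$ of $Z_t$. Set $X_t=Z_t+[d_t]$.
> 3. Query $R$ at $Z_t$ to obtain $S_t$. Set $Y_t=\tilde\nabla+S_t-\Lambda\Gamma V_tV_t^\top$.
> 4. With probability $\pi$, draw a fresh $g$ and add $(\nabla g(Z_t)-\nabla g(Z_0))/\pi$ to $Y_t$.
> 5. Set $\Theta_{t+1}=\Theta_t-\eta Y_t$.
>
> Return $\bar X=\frac1T\sum_tX_t$.

### 2.2 Outline of main results

**Theorem 1 (weak projection).** There is $\Gamma=O(\log n)$ for which the following computations succeed with probability at least $1-\zeta$, for every $\delta\in(0,1)$. In both, $V$ has $\tilde O(1)$ columns.

(a) Given a diagonal $W\succ0$ with $-W\preceq Z\preceq W$, a $(\Gamma,\delta\operatorname{Tr}W)$-weak projection can be computed with $\tilde O(\delta^{-1/2})$ products of $Z$ with a vector and $\tilde O(n\delta^{-1/2})$ other operations.

(b) If $Z$ is given explicitly with at most $m$ nonzero entries, where $m\ge n$, a $(\Gamma,\delta\|Z\|_1)$-weak projection can be computed in time $\tilde O(m+\min\{m\delta^{-1/2},n\delta^{-5/2}\})$.

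In the next two theorems, $N$ is the number of samples of $g$ and $T$ is the total number of iterations. The running time in both is

$$\tilde O\Big(n^2(N+T)+T\min\{n^2\kappa^{1/2},\,n\kappa^{5/2}\}\Big). \tag{4}$$

For $n\ge\kappa^{5/2}$ this is $\tilde O(n^2(N+T))$, which up to logarithmic factors is the time needed to read the gradients.

**Theorem 2 (convex objectives).** Under Assumption 1, with probability at least $1-\zeta$ we find $X\succeq0$ with $f(X)-f(X^*)\le\varepsilon$ using

$$N=\tilde O\Big(1+\frac{\sigma^2K^2+\beta^2K^4}{\varepsilon^2}\Big),\qquad T=\tilde O(\kappa^2).$$

**Theorem 3 (sparse minimizers).** Under Assumptions 1 and 2, the same guarantee is obtained with

$$N=\tilde O\Big(\frac{\sigma^2s}{\alpha\varepsilon}+\frac{\beta^2s^2}{\alpha^2}\Big),\qquad T=\tilde O\Big(\frac{L^2s}{\alpha\varepsilon}+\frac{\beta^2s^2}{\alpha^2}\Big).$$

**Theorem 4 (lower bounds).**

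(a) Let $s$ be a multiple of 4, and let $n\ge7s^2$ be a multiple of $s/2$. An algorithm that solves (2) to accuracy $\varepsilon$ with probability $2/3$ under Assumptions 1 and 2 must, in the worst case, read $\Omega(n^2\sigma^2s/(\alpha\varepsilon))$ entries of sampled gradients. This holds already for $R=0$, $\beta=\alpha$, $L=O(\sqrt{\alpha\varepsilon/s})$ and $K=O(\sqrt{s\varepsilon/\alpha})$.

(b) For any $\Gamma$, an algorithm with the guarantee of Theorem 1(a) and failure probability $1/n$ needs $\tilde\Omega(\delta^{-1/2})$ products in the worst case.

Part (a) implies a lower bound of $\Omega(\sigma^2s/(\alpha\varepsilon))$ samples. It also shows that the running time of Theorem 3 is optimal, up to logarithmic factors, when $L=O(\sigma)$, the terms in $1/\varepsilon$ dominate, and $n\ge\kappa^{5/2}$. Optimality here is in terms of the sparsity $s$, with no further restriction on the rank.

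## 3 Analysis

Each probabilistic step below fails with probability $O(\zeta)$. Dividing $\zeta$ by the number of steps changes only logarithmic factors.

### 3.1 Computing a weak projection

Replace $W$ by $W+(\operatorname{Tr}W/n)I$, halve $\delta$, and rescale. We may then assume $\operatorname{Tr}W=1$ and $W\succeq I/(2n)$. Let $p$ be the smallest odd integer with $p\ge60\ln n$, and let $q=1+1/p$. The exponent conjugate to $q$ is $p+1$, and $n^{1/(p+1)}\le1.02$.

We maintain a diagonal matrix $D$, initially $W$, such that

$$Z+D\succeq0,\qquad D\succeq\tfrac\mu8W,\qquad \mu:=\operatorname{Tr}D\le1. \tag{5}$$

Each *stage* either finds a certificate for $D$ or reduces $\mu$ by a constant factor. For $x\ge0$ define

$$H(x)=Z+2D+[x],\qquad C(x)=D^{1/2}H(x)^{-1}D^{1/2}.$$

Then $H(x)\succeq D$ and $0\prec C(x)\preceq I$. The matrix $C(x)$ is nonincreasing in $x$, and

$$C(x)\preceq\tfrac23I\iff Z+\tfrac12D+[x]\succeq0. \tag{6}$$

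A stage tries to reach (6) with $\|x\|_1\le\mu/4$. It proceeds in *rounds*, each of which increases $x$ in order to decrease $\operatorname{Tr}C(x)^p$.

Fix $x$ at the start of a round, and write $H=H(x)$, $C=C(x)$ and $B=D^{1/2}C^{(p-1)/2}$. Let $\Omega\in\mathbb R^{n\times k}$ have independent $\mathcal N(0,1/k)$ entries, where

$$\gamma=10^{-4}/p,\qquad k=\lceil72\gamma^{-2}\ln(2(n+3)/\zeta)\rceil .$$

Put $U=B\Omega/\|C^{p/2}\Omega\|_F$. For $y\ge0$ and $b>0$ define

$$\phi(y)=\frac{\operatorname{Tr}(B^\top H(x+y)^{-1}B)}{\operatorname{Tr}C^p},\qquad \hat\phi(y)=\operatorname{Tr}(U^\top H(x+y)^{-1}U),\qquad \psi_b(y)=\|y/b\|_q^q .$$

Both $\phi$ and its sketch $\hat\phi$ are positive, convex and nonincreasing. Both equal 1 at $y=0$, because $B^\top H^{-1}B=C^p$. For $z\ge0$ consider

$$v(z,b)=\min_{y\ge0}\{\phi(z+y)+\psi_b(y)\},\qquad \hat v(z,b)=\min_{y\ge0}\{\hat\phi(z+y)+\psi_b(y)\}. \tag{7}$$

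Let $y^*$ and $\hat y$ be the unique minimizers. Comparison with $y=0$ shows that both have $\ell_q$ norm at most $b$. In each problem the gradient vanishes at the minimizer. This includes coordinates with $y_i=0$, since there $\partial_i\psi_b=0$ and the other partial derivative is nonpositive. With $\hat V=H(x+z+\hat y)^{-1}U$, stationarity in the second problem reads

$$\|\hat V_i\|^2=\frac qb\Big(\frac{\hat y_i}b\Big)^{1/p}\le\frac qb. \tag{8}$$

We can afford to solve only the sketched problem. Its solution has $n$ coordinates and is fitted to $\tilde O(1)$ random vectors, so it need not make $\phi$ small. We will show that it nevertheless supplies at least half of $y^*$ in norm. The remainder can then be sought with half the budget and a fresh sketch. This use of residuals is in the spirit of iterative refinement for flow problems [21].

> **Algorithm 2 (weak projection).** Set $D=W$ and $J=\lceil\log_2n\rceil$.
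>
> While $\mu=\operatorname{Tr}D>\delta$:
>
> 1. Set $x=0$, $b=\mu/(12000p)$ and $b_j=2^{-j}b$.
> 2. Perform $500p$ rounds of the following steps.
>    - Set $z_0=0$. For $j=0,\dots,J-1$, draw a fresh $\Omega$ and solve the sketched problem at $(z_j,b_j)$ by Lemma 1. Call the result $(\tilde y_j,\tilde V^{(j)})$, and set $z_{j+1}=z_j+\tilde y_j$.
>    - Let $V=\sqrt{b/2}\,\tilde V^{(0)}$. If its rows have norm at most 1 and $-\langle Z,VV^\top\rangle\ge b/20$, return $(\operatorname{diag}D,V)$.
>    - Replace $x$ by $x+z_J+b_J\mathbf 1$.
> 3. Replace $D$ by $\frac12D+[x]+\frac\mu8W$.
>
> Return $(\operatorname{diag}D,0)$.

Lemmas 1–4 assume that (5) holds. The first bounds the cost of a sketched problem.

**Lemma 1 (cost of a sketch).** Fix a constant $c'$. For each pair $(z,b)$ arising in Algorithm 2, we can compute $\tilde y$ and $\tilde V$ with

$$\hat y\le\tilde y\le\hat y+(b/n)\mathbf 1,\qquad \|\tilde V-\hat V\|_F\le(\delta/n)^{c'},$$

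using $\tilde O(\mu^{-1/2})$ products with $Z$ and $\tilde O(n\mu^{-1/2})$ other operations.

*Proof.* By (8), $\hat y_i=b(b\|\hat V_i\|^2/q)^p$. Hence $\hat V$ is the stationary point, and so the minimizer, of the convex function

$$\tfrac12\|V\|_{H(x+z)}^2-\langle U,V\rangle+\frac1{2p}\sum_i\big(b\|V_i\|^2/q\big)^{p+1}. \tag{9}$$

Let $\bar D=W+2D+[x+z]$. By (5),

$$\tfrac\mu{10}\bar D\preceq D+[x+z]\preceq H(x+z)\preceq\bar D .$$

Apply the accelerated proximal gradient method to (9) in the norm $\|\cdot\|_{\bar D}$, treating the last sum proximally. It reduces the error by a factor $\xi$ in $O(\mu^{-1/2}\log(1/\xi))$ iterations, each using $k$ products with $Z$. The proximal step splits into one monotone scalar equation per row, which we solve by bisection. The rate is preserved when the errors of these steps decrease geometrically fast enough [20, Proposition 4].

Without the last sum, and with $z=0$, the same method solves linear systems in $H$. Computing $U$ takes $O(p)$ such solves per column.

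It remains to fix the precision. The number $b$ and all eigenvalues of $D$, $C$, $H$ and $H(x+z)$ lie in $[\Xi^{-1},\Xi]$ for some $\Xi=\operatorname{poly}(n/\delta)$. Solves with relative error $\Xi^{-O(p)}$ therefore give $U$ to any inverse-polynomial accuracy. The minimizer of (9) is $\Xi$-Lipschitz in $U$. By (8), the formula for $\hat y$ has a polynomial Lipschitz constant in an inverse-polynomial neighborhood of $\hat V$. We compute each $\hat y_i$ to within $b/(2n)$ and add $b/(2n)$. These precisions cost only polylogarithmic factors. ∎

The next lemma is the central step. It uses concentration at the single point $y^*$.

**Lemma 2 (stability).** Fix $x,z,b$ before drawing $\Omega$. With probability at least $1-\zeta$,

$$\|\hat y-y^*\|_q\le\tfrac12\|y^*\|_q,\qquad \hat v(z,b)\ge v(z,b)-2\gamma,\qquad \|H^{-1}U\|_D^2\ge(1-\gamma)\frac{\operatorname{Tr}C^{p+1}}{\operatorname{Tr}C^p}.$$

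*Proof.* For a fixed matrix $F$, the chi-squared tail bound gives $\|F\Omega\|_F^2\in(1\pm\gamma/3)\|F\|_F^2$ with probability at least $1-2e^{-k\gamma^2/72}$. Apply this to $C^{p/2}$, to $C^{(p+1)/2}$, to $H(x+z+y^*)^{-1/2}B$, and to the $n$ rows of $H(x+z+y^*)^{-1}B$. None of these depends on $\Omega$.

The third claim follows from $B^\top H^{-1}DH^{-1}B=C^{p+1}$. Moreover, at $z+y^*$, the value and every partial derivative of $\hat\phi$ are within a factor $1\pm\gamma$ of those of $\phi$.

Put $a=\|y^*\|_q$, $h=\|\hat y-y^*\|_q$ and $e=\nabla\hat\phi(z+y^*)+\nabla\psi_b(y^*)$. Stationarity of $y^*$ gives $|e_i|\le\gamma\,\partial_i\psi_b(y^*)$, so

$$\|e\|_{p+1}\le\gamma q\,a^{q-1}/b^q .$$

Stationarity of $\hat y$ and monotonicity of $\nabla\hat\phi$ give

$$\langle\nabla\psi_b(\hat y)-\nabla\psi_b(y^*),\hat y-y^*\rangle\le-\langle e,\hat y-y^*\rangle\le\gamma q\,a^{q-1}h/b^q .$$

Suppose $h>0$, and let $u_i=\max\{\hat y_i,y_i^*\}$, so that $\|u\|_q\le a+h$. By the mean value theorem and then Hölder's inequality, the left side is at least

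$$\frac q{pb^q}\sum_{i:\,u_i>0}u_i^{q-2}(\hat y_i-y_i^*)^2\ \ge\ \frac q{pb^q}\cdot\frac{h^2}{(a+h)^{2-q}} .$$

Thus $h\le p\gamma\,a^{q-1}(a+h)^{2-q}\le10^{-4}(a+h)$, which proves the first claim. Finally, convexity and $a\le b$ give

$$\hat v(z,b)\ge\hat\phi(z+y^*)+\psi_b(y^*)-\|e\|_{p+1}h\ge v(z,b)-2\gamma .\qquad∎$$

From now on assume that Lemma 2 holds for every sketch. A round then performs as well as the unsketched problem.

**Lemma 3 (decrease).** If a round replaces $x$ by $x^+$, then

$$\|x^+-x\|_1\le6b,\qquad \operatorname{Tr}C(x^+)^p\le v(0,b)\operatorname{Tr}C(x)^p .$$

*Proof.* We have $\|\tilde y_j\|_1\le1.02b_j+b_j$ and $nb_J\le b$. Summing gives the first claim.

Let $y_j^*$ and $\hat y_j$ be the minimizers in (7) at $(z_j,b_j)$, and take $y=(y_j^*-\hat y_j)_+$. Then $z_{j+1}+y\ge z_j+y_j^*$. Lemma 2 gives $\psi_{b_{j+1}}(y)\le\psi_{b_j}(y_j^*)$. Hence

$$v(z_{j+1},b_{j+1})\le v(z_j,b_j).$$

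Since $y_J^*\le b_J\mathbf 1$, it follows that $\phi(x^+-x)\le v(z_J,b_J)\le v(0,b)$.

Write $C(x^+)=C^{1/2}QC^{1/2}$ with $0\preceq Q\preceq I$. The Lieb–Thirring inequality [18] states that $\operatorname{Tr}(C^{1/2}QC^{1/2})^p\le\operatorname{Tr}(C^pQ^p)$ for $C,Q\succeq0$ and $p\ge1$. Therefore

$$\operatorname{Tr}C(x^+)^p\le\operatorname{Tr}(C^pQ)=\operatorname{Tr}(C^{p-1}C(x^+))=\phi(x^+-x)\operatorname{Tr}C^p .\qquad∎$$

When this decrease is too small, the first sketch of the round supplies a certificate.

**Lemma 4 (certificate).** If $\lambda_{\max}(C)>2/3$ and $v(0,b)>0.999$, then the round returns.

*Proof.* Consider the sketch with $j=0$, and let $V^\circ=H^{-1}U$. Using (8),

$$\|V^\circ\|_H^2=1,\qquad \langle\hat V,HV^\circ\rangle=\hat\phi(\hat y),\qquad \|\hat V\|_H^2=\hat\phi(\hat y)-q\psi_b(\hat y)\le1 .$$

Consequently,

$$\|\hat V-V^\circ\|_D^2\le\|\hat V-V^\circ\|_H^2=1-\hat\phi(\hat y)-q\psi_b(\hat y)\le1-\hat v(0,b)\le0.002 .$$

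Hölder's inequality gives $\operatorname{Tr}C^{p+1}/\operatorname{Tr}C^p\ge n^{-1/(p+1)}\lambda_{\max}(C)>0.65$. By Lemma 2, $\|V^\circ\|_D\ge0.8$, and hence $\|\hat V\|_D\ge0.75$. Since $Z\preceq H-2D$,

$$-\langle Z,\hat V\hat V^\top\rangle\ge2\|\hat V\|_D^2-\|\hat V\|_H^2\ge\tfrac18 .$$

So $\sqrt{b/2}\,\hat V$ attains at least $b/16$ in the test. By (8), its squared row norms are at most $q/2<0.6$. For $c'$ large enough, the error in Lemma 1 is smaller than both margins. ∎

**Proof of Theorem 1(a).** We first show that a stage which does not return preserves (5). Suppose that $\lambda_{\max}(C(x))>2/3$ at its end. By monotonicity this held in every round, so Lemma 4 gives $v(0,b)\le0.999$ in every round. Lemma 3 then yields

$$\operatorname{Tr}C(x)^p\le n\,(0.999)^{500p}\le(2/3)^p,$$

a contradiction. Thus (6) holds. Also $\|x\|_1\le500p\cdot6b=\mu/4$. The new $D$ therefore has trace at most $7\mu/8$ and satisfies (5).

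If a round returns, then

$$\operatorname{Tr}D=12000pb\le-240000p\,\langle Z,VV^\top\rangle .$$

Otherwise the algorithm ends with $\operatorname{Tr}D\le\delta$. In both cases Definition 1 holds with $\Gamma=240000p$. There are $O(\log(2/\delta))$ stages, each solving $O(\log^2n)$ sketched problems with $\mu>\delta$. Lemma 1 gives the cost. ∎

**Proof of Theorem 1(b).** Delete the zero rows and columns of $Z$. Let $w_i=\sum_j|Z_{ij}|$ and $W=[w]$. Then $-W\preceq Z\preceq W$ and $\operatorname{Tr}W=\|Z\|_1$, so part (a) takes time $\tilde O(m\delta^{-1/2})$.

For the other bound we sample by degrees, as in [22]. Let $\xi=\delta/(4\Gamma)$ and $r=c\,\xi^{-2}\ln(n/\zeta)$. Form $\hat Z$ by keeping the diagonal, keeping each off-diagonal pair independently with probability

$$\pi_{ij}=\min\{1,\ r|Z_{ij}|(1/w_i+1/w_j)\},$$

and dividing the kept entries by $\pi_{ij}$. With probability $1-\zeta$ it has $O(nr)$ nonzero entries.

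The matrix $W^{-1/2}(\hat Z-Z)W^{-1/2}$ is a sum of independent centered matrices of norm at most $1/r$. Their total variance is diagonal, with $i$th entry at most $\sum_j|Z_{ij}|/(r(w_i+w_j))\le1/r$. By the matrix Bernstein inequality [23], the norm of the sum exceeds $\xi$ with probability at most $2n\exp(-r\xi^2/3)\le\zeta$. Thus

$$-\xi W\preceq\hat Z-Z\preceq\xi W .$$

Apply part (a) to $(\hat Z,2W,\delta/4)$, obtaining $(\hat d,V)$, and put $d=\hat d+\xi w$. Then $Z+[d]\succeq0$ and

$$\|d\|_1\le-\Gamma\langle Z,VV^\top\rangle+(\Gamma\xi+\xi+\delta/2)\|Z\|_1\le-\Gamma\langle Z,VV^\top\rangle+\delta\|Z\|_1 .$$

The time is $\tilde O(m+n\delta^{-5/2})$. ∎

### 3.2 The outer loop

**Lemma 5 (one epoch).** Suppose Assumption 1 holds and $\|Z_0-X^*\|_1\le\rho\le K$. With probability $1-O(\zeta)$, Algorithm 1 returns $\bar X\succeq0$ with $f(\bar X)-f(X^*)\le\varepsilon$. It uses

$$\tilde O\Big(1+\frac{\sigma^2\rho^2+\beta^2\rho^4}{\varepsilon^2}\Big)\ \text{samples},\qquad \tilde O\Big(1+\frac{L^2\rho^2+\beta^2\rho^4}{\varepsilon^2}\Big)\ \text{iterations}.$$

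Its calls to Theorem 1(b) have $1/\delta=\tilde O(\kappa+K/\rho)$.

*Proof.* Every iterate satisfies $\|Z_t-Z_0\|_1\le\rho$. Hence $\|Z_t-X^*\|_1\le2\rho$ and $\|Z_t\|_1\le3K$, and $\delta=\varepsilon/(12\Lambda K)$ suffices. Give each call failure probability $\zeta/T$. We may arrange that $\|V_tV_t^\top\|_\infty\le1$ even when a call fails.

Let $E=\tilde\nabla-\nabla G(Z_0)$. With probability $1-\zeta$, $\|E\|_\infty\le\varepsilon/(8\rho)$. Condition on such a snapshot. Given the past and $V_t$, the mean of $Y_t$ is

$$\bar Y_t=F_t+E-\Lambda\Gamma V_tV_t^\top\quad\text{for some }F_t\in\partial f(Z_t).$$

When the call succeeds, (3) gives $\|d_t\|_1\le(2\Gamma+1)\rho$, so $\|X_t-X^*\|_1\le(2\Gamma+3)\rho$. Thus $f$ has a subgradient at $X_t$ with entries bounded by $\Lambda$. Using convexity and the first inequality in (3),

$$\begin{aligned}f(X_t)-f(X^*)&\le f(Z_t)-f(X^*)+\Lambda\|d_t\|_1\\&\le\langle F_t-\Lambda\Gamma V_tV_t^\top,Z_t-X^*\rangle+\varepsilon/4\\&\le\langle\bar Y_t,Z_t-X^*\rangle+\varepsilon/2 .\end{aligned}\tag{10}$$

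Steps 1 and 5 are exponential weights on the $2n^2$ signed coordinate directions. The usual regret bound states that, whenever $\|X-Z_0\|_1\le\rho$,

$$\sum_t\langle Y_t,Z_t-X\rangle\le\rho\Big(\frac{\ln(2n^2)}\eta+\eta\sum_t\|Y_t\|_\infty^2\Big). \tag{11}$$

Let $\chi_t$ indicate that step 4 draws a sample. Then

$$\|Y_t\|_\infty\le A+\chi_tA/\sqrt\pi\le2A^2\rho/\varepsilon,$$

and the conditional second moment of $\|Y_t\|_\infty$ is at most $4A^2$. Since $\pi T\ge c\ell$, a Chernoff bound gives $\sum_t\chi_t\le2\pi T$ with probability $1-\zeta$. In that case $\sum_t\|Y_t\|_\infty^2\le6A^2T$, and the right side of (11) is at most $7\rho A\sqrt{\ell T}\le\varepsilon T/4$.

The martingale differences $\langle\bar Y_t-Y_t,Z_t-X^*\rangle$ are bounded by $8A^2\rho^2/\varepsilon$ and have conditional variance at most $16A^2\rho^2$. By Freedman's inequality [6], with probability $1-\zeta$ their sum is at most

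$$O\big(\rho A\sqrt{\ell T}+\ell A^2\rho^2/\varepsilon\big)\le\varepsilon T/4 .$$

Average (10) over $t$ and use convexity of $f$. The counts follow from the definitions of $T$ and of the snapshot, together with $\sum_t\chi_t\le2\pi T$. ∎

**Proof of Theorem 2.** Apply Lemma 5 with $Z_0=0$ and $\rho=K$. Theorem 1(b) gives the running time (4). ∎

To restart, we convert a Frobenius error into an $\ell_1$ error.

**Lemma 6 (thresholding).** Suppose $X^*$ has at most $s$ nonzero entries and $\|X-X^*\|_F\le\Delta$. Obtain $X'$ from $X$ by zeroing the entries of magnitude at most $\Delta/\sqrt s$. Then $X'$ has at most $2s$ nonzero entries, and

$$\|X'-X^*\|_F\le2\Delta,\qquad \|X'-X^*\|_1\le3\sqrt s\,\Delta .$$

*Proof.* Outside the support of $X^*$, the surviving entries exceed $\Delta/\sqrt s$ in magnitude and their squares sum to at most $\Delta^2$. So there are at most $s$ of them, with total magnitude at most $\sqrt s\Delta$. On the support, thresholding changes each of at most $s$ entries by at most $\Delta/\sqrt s$. The triangle and Cauchy–Schwarz inequalities complete the proof. ∎

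**Proof of Theorem 3.** Start from the center 0. In epoch $j=0,1,\dots$, use radius and accuracy

$$\rho_j=2^{-j}K,\qquad \varepsilon_j=\max\{\varepsilon,\ \alpha\rho_j^2/(72s)\}.$$

Stop after the first epoch with $\varepsilon_j=\varepsilon$. After any earlier epoch, Assumption 2 gives $\|\bar X-X^*\|_F\le\rho_j/(6\sqrt s)$. Lemma 6 then produces a center within $\ell_1$ distance $\rho_{j+1}$ of $X^*$. By induction, Lemma 5 applies to every epoch.

An epoch $j\ge1$ is reached only if $\rho_j^2>18s\varepsilon/\alpha\ge\varepsilon/\beta$. Hence $K/\rho_j\le\sqrt\kappa$. So there are $O(\log(2\kappa))$ epochs, and $1/\delta=\tilde O(\kappa)$ throughout. Finally,

$$\rho_j^2/\varepsilon_j^2\le72s/(\alpha\varepsilon_j),\qquad \rho_j^4/\varepsilon_j^2\le(72s/\alpha)^2,\qquad \sum_j1/\varepsilon_j=O(1/\varepsilon).$$

Summing the bounds of Lemma 5 gives $N$ and $T$, and Theorem 1(b) gives (4). ∎

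### 3.3 Lower bounds

**Proof of Theorem 4(a).** By scaling, take $\alpha=1$. Let $g(X)=\frac12\|X-M-E\|_F^2$, where $E$ is symmetric with independent $\mathcal N(0,\sigma^2)$ entries on and above the diagonal. Reading a new entry of a sampled gradient reveals one independent noisy observation of the corresponding entry of $M$.

Let $m=s/4$, and split the first $n/2$ indices into $m$ equal groups. Block $j$ consists of the $Q=n^2/(4m)$ positions with row in group $j$ and column among the last $n/2$ indices. Choose one position in each block, uniformly and independently. Set $M$ equal to $a=\sqrt{32\varepsilon/m}$ at these positions and their transposes, and to zero elsewhere.

With probability at least $1-m^2/n\ge0.99$, the chosen columns are distinct. Then $X^*$, the positive part of $M$, consists of $m$ disjoint $2\times2$ blocks with all entries $a/2$. The assumptions hold with $L=a/2$ and $K=2ma$.

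Suppose an algorithm succeeds with at most $N'$ reads, and halt it after $N'$ reads on every input. In each block, guess the position where its output $X$ is largest. A wrong guess contributes at least $a^2/4$ to $\|X-X^*\|_F^2$. On success this quantity is at most $2\varepsilon$, so at most $m/4$ guesses are wrong. Also, at most $m/4$ blocks receive more than $4N'/m$ reads, counting reads of transposed positions.

Let $\mathcal E_j$ be the event that guess $j$ is correct and block $j$ receives at most $4N'/m$ reads. We have shown that

$$\frac1m\sum_j\Pr(\mathcal E_j)\ge0.99\cdot\frac23\cdot\frac12=0.33 .$$

Now fix $j$, and stop the algorithm without a guess if it tries to exceed its budget in block $j$. Let $P_e$ be the law of its transcript when position $e$ is chosen in that block. Let $P_0$ be the law when the block is zero. If $N_e$ counts the reads of $e$, the chain rule gives

$$\mathrm{KL}(P_0\|P_e)\le\mathbb E_0[N_e]\,a^2/(2\sigma^2).$$

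Averaging over $e$ and using the inequalities of Pinsker and Jensen,

$$\Pr(\mathcal E_j)\le\frac1Q+\sqrt{\frac{4N'}{mQ}\cdot\frac{a^2}{4\sigma^2}}=\frac1Q+\sqrt{\frac{4N'a^2}{n^2\sigma^2}} .$$

Since $1/Q\le0.01$, we obtain $N'=\Omega(n^2\sigma^2/a^2)=\Omega(n^2\sigma^2s/\varepsilon)$. ∎

**Proof of Theorem 4(b).** Let $M=FF^\top$, where $F$ is $n\times n$ with independent $\mathcal N(0,1/n)$ entries. Braverman, Hazan, Simchowitz and Woodworth [3] prove that, for large $n$, any estimate of $\lambda_{\min}(M)$ based on at most $n/2$ products errs by at least $1/(4n^2)$ with probability bounded below by an absolute constant.

With probability $1-o(1)$ we have $M\preceq5I$, and the bottom unit eigenvector $u$, which is uniform on the sphere, satisfies $\|u\|_\infty^2\le10\ln n/n$. For $a\in[0,5]$, compute a weak projection of $Z=M-aI$ with $W=5I$ and $\delta=1/(1000n^2\ln n)$.

If $Z\succeq0$, then $\|d\|_1\le5n\delta=1/(200n\ln n)$. If $\lambda_{\min}(Z)\le-1/(16n^2)$, then $u^\top(Z+[d])u\ge0$ forces $\|d\|_1\ge1/(160n\ln n)$. So $\|d\|_1$ distinguishes the two cases.

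Bisection on $a$ now estimates $\lambda_{\min}(M)$ to within $1/(8n^2)$ using $O(\log n)$ calls, with probability $1-o(1)$. A call must therefore use $\Omega(n/\log n)=\tilde\Omega(\delta^{-1/2})$ products in the worst case. ∎

## 4 Applications to Nonsmooth Problems

### 4.1 Trace constraints

A trace constraint can be moved into $R$.

**Lemma 7.** Let $X^*$ minimize a convex $f$ over $\{X\succeq0:\operatorname{Tr}X\le\tau\}$. Let $\nu\ge(f(0)-f(X^*))/\tau$ and $f_\nu(X)=f(X)+\nu(\operatorname{Tr}X-\tau)_+$. For $X\succeq0$ and $\vartheta=\min\{1,\tau/\operatorname{Tr}X\}$,

$$0\le f(\vartheta X)-f(X^*)\le\vartheta\,\big(f_\nu(X)-f(X^*)\big).$$

*Proof.* The matrix $\vartheta X$ is feasible. By convexity,

$$f(\vartheta X)-f(X^*)\le\vartheta\big(f(X)-f(X^*)\big)+(1-\vartheta)\nu\tau,$$

and $(1-\vartheta)\tau=\vartheta(\operatorname{Tr}X-\tau)_+$. ∎

Thus $X^*$ minimizes $f_\nu$ over the cone, and rescaling an $\varepsilon$-minimizer gives a feasible $\varepsilon$-solution. The penalty preserves strong convexity and adds $\nu$ to the entrywise bound on the subgradients of $R$.

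### 4.2 Specific examples

**Example 1: sparse and low-rank estimation.** Suppose the solution of Problem (1) has at most $s$ nonzero entries and the noise has $\sigma$-sub-Gaussian entries. We may take

$$\alpha=\beta=1,\qquad K=\sqrt s\,\tau,\qquad \nu=\sqrt s\,\|\mathbb EM\|_\infty,\qquad L=\lambda+\tau+\nu .$$

The choice of $\nu$ is valid because $f(0)-f(X^*)\le\langle\mathbb EM,X^*\rangle$. As observed in [8], the correction $\nabla g(Z_t)-\nabla g(Z_0)=Z_t-Z_0$ needs no sample. Theorem 3 therefore gives the last row of Table 1.

If $\operatorname{rank}(X^*)\le r$, we can also return an estimate that is itself sparse and low-rank. Apply Lemma 6 to the output with $\Delta=\sqrt{2\varepsilon}$, and take the nearest positive semidefinite matrix of rank at most $r$. The result has at most $2s$ nonzero rows and lies within $4\sqrt{2\varepsilon}$ of $X^*$ in Frobenius norm. This is the only eigendecomposition in the entire computation, and it is performed on a matrix of order at most $2s$.

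**Example 2: nuclear-norm constraints.** Let $f$ be $\alpha$-strongly convex on rectangular matrices, with the constraint $\|X\|_*\le\tau$. Suppose $X^*$ has at most $h$ nonzero rows and columns in total. The constraint holds exactly when $X$ is the off-diagonal block of some $Y\succeq0$ with $\operatorname{Tr}Y\le2\tau$. Define

$$\mathcal L(X)=2\begin{pmatrix}0&X\\X^\top&0\end{pmatrix}_{+},$$

where the subscript denotes projection onto the semidefinite cone. Then $\mathcal L(X^*)$ solves the lifted problem. It has at most $h^2$ nonzero entries and $\ell_1$ norm at most $2h\tau$. Lemmas 5 and 7 apply to the lifted problem.

The lifted objective is not strongly convex. However, Theorem 3 uses growth only to turn an epoch's output into a matrix close to the optimum, and we can do this directly. Rescale the output, threshold its off-diagonal block by Lemma 6, and apply $\mathcal L$. This takes $O(n^2)+\operatorname{poly}(h)$ time. Since $\mathcal L$ is $2\sqrt2$-Lipschitz, the result is within $\sqrt{64\varepsilon_j/\alpha}$ of $\mathcal L(X^*)$. Hence the bounds of Theorem 3 hold with $s=h^2$ and with $\alpha/32$ in place of $\alpha$.

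**Example 3: elastic-net matrix sensing.** Consider a trace constraint with

$$g(X)=\tfrac12(\langle F,X\rangle-y)^2+\lambda_2\|X\|_F^2,\qquad R(X)=\lambda_1\|X\|_1,$$

where the random measurement satisfies $\|F\|_\infty\le1$ and $|y|\le\bar y$. The Euclidean smoothness of $g$ can have order $n^2$. Our assumptions hold with $\alpha=2\lambda_2$, $\beta=1+2\lambda_2$, $\sigma=2K+\bar y$, $\nu=\bar y^2/(2\tau)$ and $L=\lambda_1+\nu+\beta K+\bar y$. For an $s$-sparse solution, the numbers of samples and iterations are therefore polylogarithmic in $n$.

**Example 4: semidefinite completion with interval constraints.** Let $\mathcal P$ be a symmetric set of $m$ positions containing the diagonal. We are given closed intervals $I_{ij}=I_{ji}\subseteq[-1,1]$ on $\mathcal P$, with $I_{ii}=\{1\}$, and some $P^*\succeq0$ satisfies all of them. Vector coloring [13] is a special case.

Run steps 1, 2 and 5 of Algorithm 1 on the coordinates in $\mathcal P$, with $Z_0=0$, $\rho=1$ and projection tolerance $\varepsilon/2$. Let $Y_t$ be the restriction of $S_t-\Gamma V_tV_t^\top$ to $\mathcal P$, where $S_t$ maximizes $\langle S,Z_t\rangle$ over the intervals. Then

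$$\langle S_t,Z_t\rangle\ge\langle P^*,Z_t\rangle\ge-\|d_t\|_1,$$

so $\langle Y_t,Z_t\rangle\ge-\varepsilon/2$. Take $\eta=\varepsilon/(16\Gamma^2)$ and $T=\lceil64\Gamma^2\ln(2n^2)/\varepsilon^2\rceil$. By (11), $\|\frac1T\sum_tY_t\|_\infty\le\varepsilon$. Thus the positive semidefinite matrix $\frac\Gamma T\sum_tV_tV_t^\top$ satisfies every constraint to within $\varepsilon$. It is obtained in factored form, with rank $\tilde O(\varepsilon^{-2})$, in time $\tilde O(m\varepsilon^{-5/2})$.
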